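# Optimal scaling laws for zeroth-order pretraining

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeroth-order (ZO) optimizers such as KronZO can pretrain language models from loss values alone, but their loss falls much more slowly than under back-propagation. We determine how fast it can fall, over all ZO optimizers, in the standard quadratic model of neural scaling laws. Let the Hessian eigenvalues decay as $i^{-a}$, and let a model that fits $k$ modes have excess loss $k^{-b}$. The best excess loss after $T$ exact loss evaluations is
$$T^{-b\min\{1,\ 1/2+1/a\}+o(1)},$$
however many parameters there are. For $a\ge2$, this exponent is exactly half that of conjugate gradients. A multilevel method attains it using only Kronecker perturbations. The lower bound holds for random eigenvectors and a random power-law target; its proof hides a small Wishart matrix inside the spectrum. We also determine the query complexity of convex quadratics under an arbitrary eigenvalue envelope, and the optimal ZO exponents in tokens and in compute.

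**Keywords:** Pretraining; zeroth-order optimization; scaling laws; Kronecker perturbations; oracle complexity

## 1 Introduction

Pretraining is planned with scaling laws, which describe the loss as a power of the training budget [12]. Over a long run, the exponent of an optimizer matters more than any constant factor.

ZO optimizers replace back-propagation by loss evaluations and store no activations. MeZO [14] and its low-rank variant LoZO [5] were designed for fine-tuning. Allaire, Le Digabel, Orban and Partovi Nia [1] introduced KronZO, whose perturbations $A\otimes B$ are compact and have full rank, and used it to pretrain GPT-2. It improves on earlier ZO methods but stops far above the first-order loss. They ask for schemes that scale better, and conjecture that ZO pretraining can approach first-order quality if it is given more time.

This raises the question of how much more time is unavoidable. We answer it for least squares with power-law data, the model commonly used to explain scaling laws [2, 13, 15].

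- We find the **optimal ZO exponent in the number of loss evaluations** (Theorem 1). It has a phase transition at $a=2$, and the lower bound covers all adaptive randomized optimizers with unlimited memory.
- We attain it with a **multilevel version of KronZO**. Dense and rank-one perturbations attain it too, so the rank of the perturbation does not affect the optimal exponent.
- For an **arbitrary eigenvalue envelope** $\bar\lambda_1\ge\dots\ge\bar\lambda_d$, we show that the complexity is $\sum_i\min\{i,\sqrt{\bar\lambda_i/\bar\lambda_d}\}$, up to subpolynomial factors (Theorem 2).
- We find the **optimal exponents in tokens and in compute** (Theorem 3). Both are strictly worse than with back-propagation.

### Related work

Scaling laws for gradient methods in this model are derived in [2, 13, 15, 21]. ZO pretraining at scale has been studied experimentally in [1, 4]. We are not aware of an earlier scaling law that is optimal over all ZO methods.

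Malladi et al. [14] bound the cost of ZO descent by the trace of the Hessian. Yue, Yang, Fang and Lin [22] accelerate this to $\sum_i\sqrt{\lambda_i/\lambda_d}$ evaluations on quadratics, up to logarithms. Our bound caps the $i$-th term at $i$, a polynomial improvement when $a>2$. The algorithm adapts the recursive sketched preconditioning of Dereziński and Sidford [7] to function values.

Wishart matrices were used as hard instances for gradient methods in [3]. Dorn et al. [8] recently extended this to exact function values, through a comparison inequality and a trace identity for the posterior. Our Lemma 2 is the complex analogue of their estimate, which we reprove using the $L^2$ method for matrix weights [6]. A Wishart instance concentrates the loss on a few flat directions, which a power-law target forbids. The main new argument here, Proposition 2, removes this obstacle.

The token bound is related to the $d^2/T$ rate for noisy derivative-free optimization [17] and to regression with few observed attributes [11].

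## 2 Preliminaries

### 2.1 Notation

All weights are collected in $\theta\in\mathbb R^d$, and training starts at $0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_H^2=x^*Hx$. A scalar added to a matrix is a multiple of the identity. The positive constants $c,C$ may change from line to line and depend only on the exponents $a,b,\delta$ introduced below.

### 2.2 The power-law model

A token is a pair $\xi=(\phi,y)$ with $\phi\sim\mathcal N(0,H)$ and $y=\langle\phi,\theta^*\rangle+\sigma\varepsilon$, where $\varepsilon$ is an independent standard Gaussian. Its loss is $\mathcal L(\theta;\xi)=(\langle\phi,\theta\rangle-y)^2$, so the expected loss is
$$\mathcal L(\theta)=\sigma^2+\mathcal E(\theta),\qquad \mathcal E(\theta)=\|\theta-\theta^*\|_H^2 .$$

**Assumption 1.** Fix $a>1$ and $0<b<a$. We have $\sigma\le1$, and $H$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_i$ with
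$$\tfrac12 i^{-a}\le\lambda_i\le2i^{-a},\qquad \langle v_i,\theta^*\rangle^2\le i^{a-b-1}.$$

Mode $i$ carries a loss of at most $2i^{-1-b}$, and fitting the first $k$ modes leaves $O(k^{-b})$. The optimizer knows $a$, $b$ and $d$, but not $H$, $\theta^*$ or $\sigma$.

### 2.3 ZO optimization

A ZO optimizer is any measurable randomized rule that chooses query points from past answers and finally returns some $\hat\theta$. We consider two budgets.

- $T$ **passes**, each returning the exact value $\mathcal L(\theta)$. This is the large-batch limit.
- $D$ **token evaluations**, each returning $\mathcal L(\theta;\xi_s)$ for a chosen member of an i.i.d. sequence. Tokens may be reused, and evaluating a batch costs its size.

Let $\mathcal R_{\rm pass}(T)$ and $\mathcal R_{\rm tok}(D)$ be the infimum over optimizers of the supremum of $\mathbb E\,\mathcal E(\hat\theta)$ over all $d$ and all instances satisfying Assumption 1.

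Our upper bounds use independent perturbations of the following kind.

**Assumption 2.** $\mathbb E ZZ^\top=I$, and $(\mathbb E|\langle Z,u\rangle|^p)^{1/p}\le p|u|$ for all $u$ and all $p\ge2$.

By Gaussian hypercontractivity, this holds for every isotropic $Z$ whose entries are polynomials of degree at most two in Gaussians. It therefore covers the dense directions of MeZO, the directions $UV^\top/\sqrt r$ of LoZO and the directions $A\otimes B$ of KronZO, with both factors resampled.

## 3 Multilevel Kronecker optimization

The span of about $k$ random directions contains a point of loss $k^{-b}$, but the problem within that span is ill-conditioned. We precondition it with the span of fewer directions, and recurse.

A level with $n$ directions is called about $(k/n)^{a/2}$ times, and each call costs about $n$ passes. When $a>2$, the small levels dominate the cost. However, a level can also be measured completely with about $n^2$ passes, after which calling it is free. Balancing the two options gives the exponent.

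### Levels

Suppose that $\lambda_i\le\bar\lambda_i$ for a known envelope with $1=\bar\lambda_1\ge\bar\lambda_2\ge\cdots$. Fix $0<\tau\le1/2$ and $0<\delta<1$, and put
$$\mathfrak d(t)=\sum_i\min\{1,\bar\lambda_i/t\},\qquad \Gamma=\mathfrak d(\tau)/\tau,\qquad \beta=\Gamma^\delta,\qquad \tau_l=\min\{1,\beta^l\tau\}.$$
Let $n_l=\lceil\beta\,\mathfrak d(\tau_l)\rceil$ if $\tau_l<1$, and $n_l=0$ otherwise. Let $L$ be the first index with $n_L\le\sqrt{\tau_L/\tau}$. Then $1\le L\le\lceil1/\delta\rceil$.

Level $l$ uses the first $n_l$ perturbations:
$$S_l=n_l^{-1/2}[Z_1,\dots,Z_{n_l}],\qquad K_l=S_l^\top HS_l .$$
Thus $S_{l+1}=S_lE_l$ for a scaled coordinate inclusion $E_l$. Terms involving an empty level are zero.

### Parameters update

Since $\mathcal L$ is quadratic,
$$4Z^\top H\theta^*=\mathcal L(-Z)-\mathcal L(Z),\qquad 2Z^\top Hv=\mathcal L(v+Z)-\mathcal L(v)-\mathcal L(Z)+\mathcal L(0).$$
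A product with $K_l$ therefore costs $O(n_l)$ passes. Let $\mathsf p$ be a Chebyshev approximation of $1/t$, of degree at most $C\sqrt\beta\log\Gamma$, such that
$$|1-t\,\mathsf p(t)|\le\tau^3/72\qquad\text{for }1/(8\beta)\le t\le6 .$$

**Algorithm 1** (Multilevel KronZO)

1. Sample $Z_1,\dots,Z_{n_0}$ and measure $h=S_0^\top H\theta^*$.
2. Measure every entry of $K_L$, and set $Y_L=(K_L+\tau_L)^{-1}$.
3. For $l<L$, define the following maps. They are applied to vectors recursively and never formed.
$$P_l=\tau_{l+1}^{-1}\big(I-E_lY_{l+1}E_l^\top K_l\big),\qquad Y_l=\tau_l^{-1}\Big(I-K_l\,\mathsf p\big(P_l(K_l+\tau_l)\big)P_l\Big).$$
4. Return whichever of $S_0Y_0h$ and $0$ has the smaller loss.

Apart from the perturbations or their seeds, the state consists of $O(n_0+n_L^2)$ scalars.

## 4 Convergence results

All proofs are in the Appendix. We begin with the guarantee for Algorithm 1, which does not need Assumption 1.

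**Proposition 1.** *Suppose that $\lambda_i\le\bar\lambda_i$ for all $i$ and that Assumption 2 holds. Algorithm 1 makes at most $C\Gamma^{3\delta}\Psi$ passes, where*
$$\Psi=\max_{\tau\le t\le1}\ \mathfrak d(t)\min\big\{\mathfrak d(t),\sqrt{t/\tau}\big\},$$
*and its output satisfies $\mathbb E\,\mathcal E(\hat\theta)\le C\sum_i\min\{\lambda_i,\tau\}\langle v_i,\theta^*\rangle^2$.*

Our main result is that no ZO optimizer has a better exponent.

**Theorem 1.** *As $T\to\infty$,*
$$\mathcal R_{\rm pass}(T)=T^{-b\min\{1,\ 1/2+1/a\}+o(1)} .$$
*The upper bound is attained with any perturbations satisfying Assumption 2.*

*The lower bound loses only a power of $\log T$. It holds with probability at least $1/3$ for a random instance that has uniformly distributed eigenvectors, eigenvalues $(1+o(1))i^{-a}$, and independent Gaussian target coefficients with variances $i^{a-b-1}$ up to logarithmic factors.*

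The lower bound also applies to methods that draw fresh batches of any size and evaluate each batch at $s=T^{o(1)}$ points, as KronZO does. The residuals of a token at $s$ points are jointly Gaussian, and $O(s^2)$ exact values determine their covariance. Such a method can therefore be simulated with $O(sT)$ exact passes.

The next result replaces the power law by an arbitrary envelope.

**Theorem 2.** *Let $1=\bar\lambda_1\ge\dots\ge\bar\lambda_d>0$. Consider all quadratics with $\bar\lambda_d\le\lambda_i\le\bar\lambda_i$, with arbitrary minimizer and additive constant. Let $T^*$ be the least number of passes that guarantees $\mathbb E\,\mathcal E(\hat\theta)\le\mathcal E(0)/2$ on this class. For every $\delta>0$,*
$$\frac{c\,Q}{\log^2(2d)}\le T^*\le C\,Q\,(d/\bar\lambda_d)^\delta,\qquad Q=\sum_{i=1}^d\min\Big\{i,\sqrt{\bar\lambda_i/\bar\lambda_d}\Big\}.$$

Finally, we charge for the data.

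**Theorem 3.** *As $D\to\infty$, $\mathcal R_{\rm tok}(D)=D^{-b/(b+2)+o(1)}$.*

*Suppose further that the model is confined to a subspace of dimension $N$, chosen independently of the instance, and that a token evaluation costs $N$. Under a compute budget $ND\le F$, the optimal excess loss is $F^{-b/(b+3)+o(1)}$. It is attained with $N=F^{1/(b+3)+o(1)}$.*

## 5 Comparison with the state of the art

Table 1 lists the exponents in the number of oracle calls. Larger is better.

**Table 1: Exponent of the excess loss in the number of oracle calls.**

| Method | Oracle | $1<a\le2$ | $a>2$ |
|---|---|---|---|
| Two-point descent, constant step | values | at most $b/a$ | at most $b/a$ |
| Accelerated ZO, bound of [22] | values | depends on $d$ | $2b/a$ |
| **Algorithm 1 (optimal)** | values | $b$ | $b(a+2)/(2a)$ |
| Conjugate gradients [21] | gradients | $b(a+2)/a$ | $b(a+2)/a$ |

The first row covers the basic updates of MeZO, LoZO and KronZO with one fresh direction per step. Their mean iterate follows gradient descent, so modes with $\lambda_i\le c/T$ are not learned, and Jensen's inequality gives the bound. The second row applies [22] after adding a ridge penalty.

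For $a\ge2$, matching $t$ conjugate-gradient steps takes $t^{2+o(1)}$ passes, regardless of $d$. With back-propagation, the classical token exponent is $b/(b+1)$ and the resulting compute exponent is $b/(b+2)$. Theorem 3 lowers them to $b/(b+2)$ and $b/(b+3)$.

## 6 Conclusion and future work

In the power-law model, ZO pretraining reaches any loss at a cost independent of the number of parameters, but with a provably worse exponent than first-order training. Part of the gap shown by current methods is unavoidable. The rest can be removed while keeping their Kronecker perturbations.

### Practical takeaways

**Reuse directions.** The gain over two-point descent comes from revisiting nested sets of directions and storing the curvature along the first few.

**Choose perturbations by cost.** In this model, their rank does not change the optimal exponent.

**Train smaller models.** The compute-optimal size is $F^{1/(b+3)}$, against $F^{1/(b+2)}$ with back-propagation.

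### Limitations and future work

The loss is quadratic, arithmetic is exact, and the optimizer's own arithmetic is not counted. We report no experiments. The state of Algorithm 1 grows with the budget, and the optimal exponent with bounded state remains open. The lower bound in Theorem 1 uses the fact that the individual eigenvalues and the irreducible loss are not known exactly. Theorems 1 and 3 treat passes and tokens separately, and their joint trade-off is also open.

## 7 Appendix

We first analyze Algorithm 1. We then prove two lemmas on Wishart matrices, hide such a matrix in a power-law instance, and deduce the theorems.

### 7.1 Analysis of Algorithm 1

Put $\Phi_l=H^{1/2}S_l$ and $\Sigma_l=\Phi_l\Phi_l^\top$, so that $K_l=\Phi_l^\top\Phi_l$.

**Lemma 1.** *With probability at least $1-C/\Gamma$, for all $l\le L$,*
$$\tfrac12(H+\tau_l)\preceq\Sigma_l+\tau_l\preceq2(H+\tau_l).\tag{1}$$

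*Proof.* If $\tau_l=1$, then $\Sigma_l=0$ and (1) follows from $H\preceq I$. Otherwise let $y=(H+\tau_l)^{-1/2}H^{1/2}Z$ and $\mathfrak d=\mathfrak d(\tau_l)\in[1,\Gamma]$. The matrix $\mathbb Eyy^\top$ has norm at most $1$ and trace at most $\mathfrak d$. It suffices to show that its empirical version is within $1/2$ of it.

Assumption 2 and Minkowski's inequality give $(\mathbb E|y|^p)^{1/p}\le p\sqrt{\mathfrak d}$. Taking $p$ large in terms of $\delta$ gives $\mathbb P(|y|^2>\sqrt\beta\,\mathfrak d)\le C\Gamma^{-10}$. Replace $y$ by $0$ on this event. This moves $\mathbb Eyy^\top$ by at most $C\Gamma^{-4}$, and it alters one of the $n_l\le2\Gamma^2$ samples with probability at most $C\Gamma^{-8}$.

The centered summands of the empirical mean now have norm at most $\beta^{-1/2}$. Their total variance matrix has norm at most $\beta^{-1/2}$ and trace at most $\beta^{-1/2}\mathfrak d$. By the intrinsic-dimension Bernstein inequality [20, Chapter 7], their sum exceeds $1/4$ in norm with probability at most $C\mathfrak d\,e^{-c\sqrt\beta}\le C/\Gamma$. A union bound over $l$ finishes the proof. □

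*Proof of Proposition 1.* Assume (1), so that $\|\Sigma_l\|\le3$ and $\|\Sigma_l+\tau_l\|\le4$. We show by downward induction that $Y_l$ is symmetric and
$$\|Y_l-(K_l+\tau_l)^{-1}\|\le\tau/24 .\tag{2}$$
This is clear for $l=L$. For $l<L$, put
$$M=\Sigma_l+\tau_l,\qquad M'=\Sigma_{l+1}+\tau_{l+1},\qquad \hat P=\tau_{l+1}^{-1}(I-\Phi_{l+1}Y_{l+1}\Phi_{l+1}^\top).$$
The Woodbury identity and (2) at level $l+1$ give $\|\hat P-M'^{-1}\|\le1/8$. Hence $\frac12M'^{-1}\preceq\hat P\preceq\frac32M'^{-1}$. By (1), $M'/(4\beta)\preceq M\preceq4M'$, so the spectrum of $\hat PM$ lies in $[1/(8\beta),6]$. The symmetric matrix $X=\mathsf p(\hat PM)\hat P$ therefore satisfies $\|X-M^{-1}\|\le\tau^2/72$.

Since $M\Phi_l=\Phi_l(K_l+\tau_l)$ and $\hat P\Phi_l=\Phi_lP_l$, we have $Y_l=\tau_l^{-1}(I-\Phi_l^\top X\Phi_l)$. A second use of the Woodbury identity gives (2).

Let $w=H^{1/2}\theta^*$, so that $h=\Phi_0^\top w$. By (2),
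$$\mathcal E(S_0Y_0h)^{1/2}=|w-\Phi_0Y_0\Phi_0^\top w|\le|\tau(\Sigma_0+\tau)^{-1}w|+\tau|w|/8 .$$
The square of the first term is at most
$$\tau\,w^\top(\Sigma_0+\tau)^{-1}w\le2\tau\,w^\top(H+\tau)^{-1}w\le2\sum_i\min\{\lambda_i,\tau\}\langle v_i,\theta^*\rangle^2 .$$
Inequality (1) fails with probability at most $C\tau$, and the excess loss is then at most $|w|^2$ by Step 4. Since $\tau\lambda_i\le\min\{\lambda_i,\tau\}$, the bound on the loss follows.

It remains to count passes. Put $s_l=\sqrt{\tau_l/\tau}$. The choice of $L$ gives $n_ls_l\le4\beta^2\Psi$ for $l<L$, and $n_L^2\le4\beta^2\Psi$. Level $l<L$ performs at most
$$(C\sqrt\beta\log\Gamma)^{l+1}=\sqrt\beta\,s_l(C\log\Gamma)^{l+1}$$
products with $K_l$. The total is at most $C\beta^{5/2}(\log\Gamma)^{L}\Psi\le C\Gamma^{3\delta}\Psi$. □

### 7.2 Two lemmas on Wishart matrices

Let $\nu=m+2$ and $W=X^*X$, where $X\in\mathbb C^{\nu\times m}$ has independent standard complex Gaussian entries. We use the following classical facts [9].

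- **(W1)** The density of $W$ is proportional to $e^{-V}$, where $V=\operatorname{tr}W-2\log\det W$. We have $\mathbb EW=\nu I$ and $\mathbb EW^{-1}=I/2$. The inverse of a principal submatrix of order $m-r$ has expected trace $(m-r)/(r+2)$.
- **(W2)** $\mathbb E\|W\|\le Cm$, and $\mathbb P(\|W\|>9m)\to0$.
- **(W3)** The two smallest eigenvalues of $mW$ converge in distribution to finite limits [16].
- **(W4)** The unordered eigenvalues have density $\frac1{m!}\det[\varphi_l(y_i)]^2$, where $\varphi_l(y)=\sqrt{l!/(l+2)!}\;ye^{-y/2}L_l^{(2)}(y)$, for $0\le l<m$, are the orthonormal Laguerre functions.

A *measurement* is a number $\operatorname{tr}(AW)$ with $A$ Hermitian. A value $x^*Wx$ takes one measurement, and a product $Wx$ takes $2m$.

**Lemma 2** (after Dorn et al. [8])**.** *If a unit vector $z$ is computed from $q$ adaptive measurements and independent randomness, then*
$$\mathbb E\,z^*W^{-1}z\le C(1+q/m).$$

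*Proof.* For $q\ge m^2$, use $\mathbb E\operatorname{tr}W^{-1}=m/2$. Otherwise, fix the randomness and orthonormalize the measurements. By induction and Fubini's theorem, the posterior has density proportional to $e^{-V}$ on an affine slice of real dimension $m^2-q$. Write $\mathbb E'$ for posterior expectation, and put
$$P=2\,\mathbb E'W^{-1},\qquad \bar P=\mathbb E'W/\nu .$$

*Step 1: a trace identity.* The vector field $W-\mathbb E'W$ is tangent to the slice and has divergence $m^2-q$. The density vanishes on the boundary. Integration by parts gives
$$m^2-q+\mathbb E'\operatorname{tr}\big[(W-\mathbb E'W)(2W^{-1}-I)\big]=0,$$
that is,
$$\operatorname{tr}(P\bar P)=m-q/\nu .\tag{3}$$

*Step 2: $P\preceq\bar P^{-1}$.* It suffices to prove this with $\mathbb E'$ conditioned on a sublevel set $\Omega=\{V<v\}$ of the slice, and then to let $v\to\infty$. The set $\Omega$ is bounded, smooth and convex.

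Let $(X_i)$ be an orthonormal basis of the directions of the slice, with derivatives $\partial_i$. For $\mathbb C^m$-valued functions put $(u,u')=\mathbb E'\operatorname{Re}u^*Wu'$, and define
$$\mathcal Dh=\sum_ie^VW^{-1}\partial_i(e^{-V}W\partial_ih)=\sum_i(\partial_i^2h+A_i\partial_ih),\qquad A_i=W^{-1}X_i-\partial_iV .$$
This operator is elliptic. Under the Neumann condition it is symmetric, and its kernel consists of the constants.

Fix $e\in\mathbb C^m$ and let $G=W^{-1}e-(\mathbb E'W)^{-1}e$. Then $G$ is orthogonal to the constants, and
$$(G,G)=e^*(\mathbb E'W^{-1})e-e^*(\mathbb E'W)^{-1}e .$$
Let $h$ be a smooth Neumann solution of $\mathcal Dh=G$. Put $u_i=\partial_ih$ and $\zeta=\sum_iX_iu_i$. One integration by parts gives
$$(G,G)=-\sum_i(\partial_iG,u_i)=\mathbb E'\operatorname{Re}e^*W^{-1}\zeta .\tag{4}$$

On the other hand, $\partial_jG=\mathcal Du_j+\sum_i(\partial_jA_i)u_i$. Integrating $-\sum_j(\mathcal Du_j,u_j)$ by parts gives $\sum_{i,j}(\partial_iu_j,\partial_iu_j)$ plus a boundary term. Differentiating the Neumann condition tangentially shows that the boundary integrand is a positive multiple of $\sum_{i,j}\mathrm{II}_{ij}\,u_i^*Wu_j$, where $\mathrm{II}\succeq0$ is the second fundamental form of $\partial\Omega$. Both contributions are nonnegative. Since
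$$-\partial_jA_i=W^{-1}X_jW^{-1}X_i+2\operatorname{tr}(W^{-1}X_iW^{-1}X_j),$$
we obtain
$$(G,G)\ge\mathbb E'\big[\zeta^*W^{-1}\zeta+2\Theta\big],\qquad \Theta=\sum_{i,j}\operatorname{tr}(W^{-1}X_iW^{-1}X_j)\,u_j^*Wu_i .$$

Expand $W^{-1/2}X_iW^{-1/2}=\sum_rc_{ir}B_r$ in an orthonormal basis $(B_r)$ of all Hermitian matrices, and put $w_r=\sum_ic_{ir}W^{1/2}u_i$. Then $\Theta=\sum_r|w_r|^2$ and $W^{-1/2}\zeta=\sum_rB_rw_r$. Because $\sum_rB_r^2=mI$, we have $\zeta^*W^{-1}\zeta\le m\Theta$. Therefore
$$(G,G)\ge\frac{\nu}{m}\,\mathbb E'\zeta^*W^{-1}\zeta .$$
Together with (4) and the Cauchy–Schwarz inequality, this gives $(G,G)\le\frac m\nu\,e^*(\mathbb E'W^{-1})e$. Rearranging yields $P\preceq\bar P^{-1}$.

*Step 3.* By Step 2, the singular values $s_i$ of $P^{1/2}\bar P^{1/2}$ lie in $[0,1]$. By (3), $\sum s_i\ge\sum s_i^2=m-q/\nu$. The polar decomposition provides a unitary $U$ with
$$\|P^{1/2}-\bar P^{1/2}U\|_F^2=\operatorname{tr}P+\operatorname{tr}\bar P-2\sum s_i .$$
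By (W1), both traces have mean $m$, so the right side has mean at most $2q/\nu$. Hence $\mathbb E\|P\|\le2\mathbb E\|\bar P\|+4q/\nu\le C(1+q/m)$, by (W2). Finally, $\mathbb E'z^*W^{-1}z\le\|P\|/2$. □

The second lemma says that the other eigenvalues do not predict a small eigenvalue sharply.

**Lemma 3.** *List the eigenvalues of $8mW$ in random order, and let $f$ be the conditional density of the first given the others. For $2\le R\le m$,*
$$m\,\mathbb E\sup_{1\le t\le R}f(t)\le C\log R .$$

*Proof.* Write $\varphi=(\varphi_l)_{l<m}$ and $s=8m$. Expand the determinant in (W4) with respect to the first eigenvalue. This gives $f(t)=s^{-1}\langle u,\varphi(t/s)\rangle^2$, where $u=\kappa/|\kappa|$ and $\kappa$ is the vector of cofactors. The other eigenvalues have density $|\kappa|^2/m!$. Orthonormality gives $\int\kappa\kappa^\top=(m-1)!\,I$, so $\mathbb Euu^\top=I/m$.

The fundamental theorem of calculus and the Cauchy–Schwarz inequality now give
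$$m\,\mathbb E\sup_{[1,R]}f\le\frac1s\Big(|\varphi(1/s)|^2+2\int_{1/s}^{R/s}|\varphi(y)|\,|\varphi'(y)|\,dy\Big).$$
For fixed $r\ge0$ and $0<y\le1$, we have $|L_l^{(r)}(y)|\le Cy^{-r/2-1/4}(l+1)^{r/2-1/4}$ [18, Theorem 7.6.4]. Also $(L_l^{(2)})'=-L_{l-1}^{(3)}$. Summing over $l$ gives, for $1/s\le y\le1$,
$$|\varphi(y)|^2\le C(m/y)^{1/2},\qquad |\varphi'(y)|^2\le C(m/y)^{3/2}.$$
The integrand is thus at most $Cm/y$, and the claim follows. □

### 7.3 Hiding a Wishart matrix in a power law

We place a Wishart block among many other eigenvalues and rotate the result at random. The block carries a negligible part of the loss. However, an optimizer cannot tell which eigenvalues belong to it. If the optimizer fits most flat directions, it also fits the flattest direction of the block with constant probability. Projecting its output onto the block then contradicts Lemma 2, unless it made many queries.

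**Proposition 2.** *Let $a>2$ and let $k$ be large. There is a random instance of the kind described in Theorem 1, satisfying Assumption 1 with probability $1-o(1)$, with the following property. Every optimizer making at most $k^{2a/(a+2)}/(\log k)^C$ passes has*
$$\mathbb P\big(\mathcal E(\hat\theta)\ge k^{-b}/(\log k)^C\big)\ge1/2 .$$

*Proof.* Set
$$j=\lfloor k^{a/(a+2)}\rfloor,\quad m=\Big\lfloor\frac j{\log k}\Big\rfloor,\quad n=\Big\lfloor\frac{k-j}2\Big\rfloor,\quad J=(k/j)^a,\quad R=(\log k)^{3/(1/2-1/a)} .$$
Then $J=(1+o(1))j^2$.

*Step 1: the spectrum.* Let $\mu_1<\dots<\mu_m$ be the eigenvalues of $B=8mW$. By (W1)–(W3) and Markov's inequality, there is a constant $C_0$ such that the event
$$\mathcal A=\Big\{\sum_{i\ge2}\mu_i^{-1}\le\tfrac14,\quad \mu_2\le C_0,\quad \mu_m\le J\Big\}$$
has probability at least $1/2$. Given $\mu_2,\dots,\mu_m$, the density of $\mu_1$ on $(0,\mu_2)$ is proportional to $t^2e^{-t/(8m)}\prod_{i\ge2}(1-t/\mu_i)^2$. Consequently,
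$$\text{on }\mathcal A,\text{ this conditional density is at least }c\text{ throughout }[1,2].\tag{5}$$

Let $t_0,\dots,t_n$ be independent copies of $(k/u)^a$, with $u$ uniform on $[j,k]$. Their density is
$$\rho(t)=\frac{k}{a(k-j)}\,t^{-1-1/a},\qquad 1\le t\le J .$$
Draw $\mu_2,\dots,\mu_m$ conditionally on $\mathcal A$. Let $M$ be a Hermitian matrix with Haar-distributed eigenvectors and spectrum
$$\Lambda=\{t_0,t_1,\dots,t_n,\mu_2,\dots,\mu_m\}\subset[1,J].\tag{6}$$

Take $d=2k$. The Hessian equals $k^{-a}M$ on a *core* $\mathbb C^{m+n}\cong\mathbb R^{2(m+n)}$. On the orthogonal complement it has the eigenvalues $i^{-a}$ for $i\le j$ and for $j+2(m+n)<i\le d$. Since $m=o(j)$, Chernoff bounds show that $\lambda_i=(1+o(1))i^{-a}$ uniformly in $i$, with probability $1-o(1)$.

*Step 2: the target.* Let $\eta=(b+1-a)/a\in(-1,1)$. There is a polynomial $\psi$ of degree at most $C\sqrt{J/R}\log k$ with
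$$(t+R)^{\eta/2}\le\psi(t)\le2(t+R)^{\eta/2}\qquad(0\le t\le J).$$
Indeed, $(t+R)^{\eta/2}$ is analytic and polynomially bounded in a Bernstein ellipse of $[0,J]$ with parameter $1+c\sqrt{R/J}$, so its Chebyshev series converges geometrically at that rate [19, Theorem 8.2].

Let $g,g'$ be independent standard complex Gaussian vectors. On the core, set
$$\theta^*=\omega\big(M^{-1}g+\psi(M)g'\big),\qquad \omega^2=\frac{k^{a-b-1}}{R\log^2k}.$$
Outside the core, use independent coefficients of law $\mathcal N(0,i^{a-b-1}/\log^2k)$. Set $\sigma^2=1-k^{-a}\omega^2g^*M^{-1}g$.

On $[1,J]$, the quantity $t^{-2}+\psi(t)^2$ is within a factor $CR$ of $t^\eta$. For $t=(k/i)^a$ we have $k^{a-b-1}t^\eta=i^{a-b-1}$. Thus all variances lie between $ci^{a-b-1}/(R\log k)^2$ and $Ci^{a-b-1}/\log^2k$, and Assumption 1 holds with probability $1-o(1)$.

Finally, rotate $\mathbb R^d$ uniformly at random. We may reveal this rotation, and everything outside the core, to the optimizer. In the variable $x=\theta_{\rm core}/\omega-\psi(M)g'$, the loss is a known term plus
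$$k^{-a}\omega^2\big(x^*Mx-2\operatorname{Re}g^*x\big).\tag{7}$$

The same experiment can be run for any set $\Lambda$ of $m+n$ distinct positive numbers: draw Haar eigenvectors and $g,g'$, and answer the queries by (7). From now on, $x$ denotes the output and $x_t$ its coordinate along the eigenvector of $t\in\Lambda$. **The joint law of $(|x_t|)_{t\in\Lambda}$ depends only on the set $\Lambda$.**

*Step 3: a good output fits many flat directions.* Under (6), with probability $1-o(1)$, we have $|g|^2\le2n$, and at least $c_1n$ indices $l$ satisfy both $t_l\le2$ and $|g_{t_l}|\ge1$. Here $c_1\in(0,1)$ is a constant. Call the output *good* if
$$\|x-M^{-1}g\|_M^2\le c_1n/32 .$$
An output that is not good has excess loss at least $ck^{-b}/(R\log^2k)$. Suppose then that an optimizer making $T$ passes is good with probability at least $1/2$. We bound $T$ from below.

Each of the indices above with $|x_{t_l}|<1/4$ contributes at least $1/16$ to the error. A good output therefore has $|x_{t_l}|\ge1/4$ for at least $c_1n/2$ of them, and it satisfies $x^*Mx\le6n$. Since $t_0,\dots,t_n$ are exchangeable,
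$$\mathbb P\big(t_0\le2,\ |x_{t_0}|\ge\tfrac14,\ x^*Mx\le6n\big)\ge c .\tag{8}$$

*Step 4: planting the block.* Now let $W$ be unconditioned and $U$ a Haar unitary. Run the same optimizer with
$$M=U\big(B\oplus\operatorname{diag}(t_1,\dots,t_n)\big)U^* .$$
Compared with (6), $\mu_1$ replaces $t_0$. By (5), the new joint density of the eigenvalues is at least a constant times the old one on $\{t_0\le2\}$. So (8) gives
$$\mathbb P\big(\mathcal A,\ 1\le\mu_1\le2,\ |x_{\mu_1}|\ge\tfrac14,\ x^*Mx\le6n\big)\ge c .\tag{9}$$

A simulator that knows $U,t_1,\dots,t_n,g,g'$ can run this experiment from measurements of $W$. It computes $\psi(M)g'$ with $2m\deg\psi$ measurements, and answers each query (7) with one more. It also knows the component $x_B$ of the output in the planted block.

*Step 5: the rest of the block receives little mass.* Define
$$w(t,\Lambda)=\mathbb E\big[|x_t|^2\,\mathbf 1\{x^*Mx\le6n\}\mid\Lambda\big].$$
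Then $\sum_{t\in\Lambda}t\,w(t,\Lambda)\le6n$ for every $\Lambda$.

Remove one randomly chosen eigenvalue of $B$ and condition on the other $m-1$. Let $f$ be as in Lemma 3, and let $\Lambda_t$ consist of those $m-1$ eigenvalues together with $t_1,\dots,t_n$ and $t$. If $t$ is drawn from $\rho$, it is exchangeable with $t_1,\dots,t_n$. Therefore
$$\mathbb E_{t_1,\dots,t_n}\int t\,w(t,\Lambda_t)\rho(t)\,dt\le\frac{6n}{n+1}\le6 .$$
In the planted experiment, $t$ has density $f$ instead. On $[1,R]$ we have $1/(t\rho(t))\le aR^{1/a}$. Lemma 3 then gives
$$\begin{aligned}
\mathbb E\Big[\mathbf 1\{x^*Mx\le6n\}\sum_{1\le\mu_i\le R}|x_{\mu_i}|^2\Big]&=m\,\mathbb E\int_1^Rw(t,\Lambda_t)f(t)\,dt\\
&\le6aR^{1/a}\,m\,\mathbb E\sup_{[1,R]}f\le CR^{1/a}\log R .
\end{aligned}$$
By Markov's inequality, with probability at least $c$, the event in (9) holds together with
$$\sum_{\mu_i\le R}|x_{\mu_i}|^2\le CR^{1/a}\log R .\tag{10}$$

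*Step 6: filtering.* Let $\ell=\lceil2\sqrt{J/R}\log k\rceil$, let $\mathsf T_\ell$ be the Chebyshev polynomial, and put
$$\chi(t)=\frac{\mathsf T_\ell(1+(R-t)/J)}{\mathsf T_\ell(1+R/J)} .$$
Then $|\chi|\le1$ on $[0,R]$ and $|\chi|\le1/k$ on $[R,J]$. On $[0,2]$ we have $\chi\ge e^{-C(\log k)/R}\ge1/2$.

The simulator computes $\chi(B)x_B$ with $2m\ell$ further measurements and normalizes it to a unit vector $z$, chosen arbitrarily if $\chi(B)x_B=0$. On the events (9) and (10), the coordinate of $z$ along the bottom eigenvector of $W$ has squared modulus at least $c/(R^{1/a}\log R)$. The corresponding eigenvalue of $W$ is at most $1/(4m)$.

In total the simulator uses at most $T+Cm^2(\log k)^2/\sqrt R$ measurements. Lemma 2 yields
$$\frac{c\,m}{R^{1/a}\log R}\le\mathbb E\,z^*W^{-1}z\le C\Big(1+\frac Tm+\frac{m\log^2k}{\sqrt R}\Big).$$
Because $a>2$, we could choose $R$ with $\sqrt R=R^{1/a}\log^3k$. The first and last terms on the right are therefore negligible, and
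$$T\ge\frac{c\,m^2}{R^{1/a}\log R}\ge\frac{k^{2a/(a+2)}}{(\log k)^C}.\qquad\square$$

### 7.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Apply Proposition 1 to $\mathcal L/2$, with $\bar\lambda_i=i^{-a}$ and $\tau=k^{-a}$. Since $b<a$, the expected excess loss is at most
$$C\sum_i\min\{i^{-a},k^{-a}\}\,i^{a-b-1}\le Ck^{-b}.$$
Since $\mathfrak d(t)\le Ct^{-1/a}$, we have $\Gamma\le Ck^{a+1}$ and
$$\Psi\le C\max_{1\le u\le k}u\min\{u,(k/u)^{a/2}\}\le Ck^{\max\{1,\ 2a/(a+2)\}} .$$
As $\delta$ is arbitrary, the upper bound follows.

For $a>2$, the lower bound is Proposition 2. For $a\le2$, take $d=2T$, $\lambda_i=i^{-a}$ and random eigenvectors, and reveal $H$. Draw independent coefficients of law $\mathcal N(0,i^{a-b-1}/\log^2d)$, and set $\sigma^2=1-\mathcal E(0)$. Assumption 1 holds with probability $1-o(1)$.

Now $\mathcal L(\theta)=1+\theta^\top H\theta-2\theta^\top H\theta^*$, so each pass is one linear measurement of $\theta^*$. After $T$ passes, the standardized coefficients are still standard Gaussian on an affine subspace of dimension at least $T$. With probability $1-o(1)$, the excess loss is at least $(T/2)\,d^{-1-b}/\log^2d$. □

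*Proof of Theorem 2.* Apply Proposition 1 with $\tau=c\bar\lambda_d$. For small $c$, the expected excess loss is at most $C\tau|\theta^*|^2\le\mathcal E(0)/2$, and $\Gamma\le Cd/\bar\lambda_d$.

To bound $\Psi$, fix $t$, and put $r=\min\{\mathfrak d(t),\sqrt{t/\tau}\}$ and $s_i=\sqrt{\bar\lambda_i/\tau}$. Then $r\,\mathfrak d(t)\le\sum_i\min\{r,s_i\}$. The indices $i\le r/2$ contribute at most $r\,\mathfrak d(t)/2$. Each other index contributes at most $2\min\{i,s_i\}$. Hence $\Psi\le4\sum_i\min\{i,s_i\}\le CQ$, which gives the upper bound after renaming $\delta$.

For the lower bound, $H=\bar\lambda_dI$ with a Gaussian target gives $T^*\ge d/2$, by the linear-measurement argument above. Next, choose $i$ with
$$i\min\Big\{i,\sqrt{\bar\lambda_i/\bar\lambda_d}\Big\}\ge\frac Q{1+\log d},$$
and put $m=\lfloor i/2\rfloor$ and $\kappa=\min\{m^2,\bar\lambda_i/\bar\lambda_d\}$. If $\kappa$ is below a large constant, the bound $T^*\ge d/2$ suffices.

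Otherwise let $t=18m/\kappa$. On $\mathbb C^m$, use the loss
$$(\bar\lambda_d/t)\big(x^*(W+t)x-2\operatorname{Re}g^*x\big),$$
with $g$ an independent standard complex Gaussian, and use the eigenvalue $\bar\lambda_d$ on the complement. This quadratic is admissible when $\|W\|\le9m$. Restarting the optimizer $C\log m$ times finds $x^\circ=(W+t)^{-1}g$ to within $m^{-3}$, with probability at least $0.9$.

Interlacing and (W1), with $r=\lceil\sqrt{mt}\rceil$, give
$$\mathbb E\operatorname{tr}(W+t)^{-1}\le r/t+m/r\le C\sqrt{m/t},$$
so $\mathbb E|x^\circ|^2\le C\sqrt m\,t^{-3/2}$. By (W3), with probability at least $0.8$, the smallest eigenvalue of $W$ is at most $C/m$ and the corresponding coordinate of $x^\circ$ has modulus at least $c/t$. The normalized output $z$ thus satisfies
$$\mathbb E\,z^*W^{-1}z\ge c\sqrt{m/t}\ge c\sqrt\kappa .$$
Lemma 2 gives $T^*\log m\ge cm\sqrt\kappa\ge cQ/\log(2d)$. □

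### 7.5 Proof of Theorem 3

*Upper bound.* By Proposition 1, the span of $N=k^{1+o(1)}$ random perturbations has minimal excess loss $\mathcal E_0$ with $\mathbb E\mathcal E_0\le Ck^{-b}$.

Evaluating a token at $0$ and at each $\pm Z_i$ gives $y^2$ and every $y\langle\phi,Z_i\rangle$. This determines its label and its $N$ features up to a common sign, unless all labels vanish, in which case we return $0$. Run least squares on $n=\lceil3Nk^b\rceil$ tokens. For a Gaussian design of rank $r\le N$, the expected excess loss given the span is
$$\mathcal E_0+(\sigma^2+\mathcal E_0)\frac r{n-r-1}.$$
Its mean is $O(k^{-b})$, and $D=(2N+1)n=k^{b+2+o(1)}$.

*Lower bound.* Take any $d\ge k$, a known $H=\operatorname{diag}(i^{-a})$ and $\sigma=1$, and whiten the features. Let $w=H^{1/2}\theta^*$ have its first $k$ coordinates in $[-\varrho,\varrho]$, where $\varrho=k^{-(1+b)/2}$, and the others zero. Then $|w|\le1$ and Assumption 1 holds.

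Strengthen the oracle so that an evaluation reveals the label and the queried linear functional of $\phi$. A new label contributes at most $1$ to the trace of the Fisher information about $w$.

For a given token, let $\Pi$ project onto the directions already queried. We may take a new direction $u$ to be a unit vector orthogonal to them. Put
$$\gamma=\langle u,w\rangle,\qquad r=y-\langle\Pi\phi,w\rangle,\qquad s=1+|w-\Pi w|^2\in[1,2].$$
Given the past, the answer $\langle u,\phi\rangle$ is Gaussian with mean $\gamma r/s$ and variance $1-\gamma^2/s\ge1/2$. Differentiating these in $w$ shows that the answer contributes at most
$$C\big(1+r^2+\gamma^2|\Pi\phi|^2\big)\tag{11}$$
to the trace of the Fisher information.

Over the queries to one token, $\sum\gamma^2\le1$. The ratio $r/s$ starts from a Gaussian of variance at most $1$, and is then a martingale with conditionally Gaussian increments of variance at most $\gamma^2$. A union bound over at most $D$ tokens and $D$ answers shows that the largest $r^2$ and the largest squared answer both have expectation at most $C\log D$. Moreover, $|\Pi\phi|^2$ is at most the number of queries to that token times the largest squared answer. Summing (11), the Fisher information has trace at most $CD\log D$.

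Use the prior $\prod_{i\le k}\varrho^{-1}\cos^2(\pi w_i/2\varrho)$, whose Fisher information has trace $\pi^2k/\varrho^2$. The van Trees inequality [10] gives
$$\mathbb E\,\mathcal E(\hat\theta)\ge\frac{k^2}{CD\log D+\pi^2k^{b+2}} .$$
For $k=\lceil(D\log D)^{1/(b+2)}\rceil$, this is at least $ck^{-b}$.

*Compute.* Take $d\ge2N$ and $w_i=\pm i^{-(1+b)/2}$ with independent signs. If $\Pi$ is the orthogonal projector onto the whitened model subspace, the expected excess loss is at least
$$\sum_iw_i^2(1-\Pi_{ii})\ge N(2N)^{-1-b}.$$
The worst-case loss is therefore at least $c\max\{N^{-b},(D\log D)^{-b/(b+2)}\}$. When $ND\le F$, this is at least $F^{-b/(b+3)-o(1)}$. The least-squares method above attains it with $k=F^{1/(b+3)-o(1)}$. □
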